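# Exchange EXTRA Langevin dynamics and the cost of one independent sample per agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized Langevin algorithms allow $N$ networked agents to sample from a posterior whose data are split among them. Their guarantees concern one agent at a time, and the agents finish with nearly the same sample. We ask whether the same resources can give every agent an independent sample. Generalized EXTRA SGLD cannot do so under any tuning. We show that a variant in which neighbors exchange their iterates, instead of averaging them, does. With full batches, its iteration bound is also smaller than that of generalized EXTRA SGLD by a factor of $N$ times the condition number. We then prove two lower bounds for arbitrary algorithms. The first shows that, in high dimension and at moderate accuracy, the new rate is optimal up to a logarithm on well-connected networks. The second, together with a matching protocol, shows that on every network the required number of communication rounds is governed by the vertex expansion.

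## 1. Introduction

Suppose that a dataset is divided among $N\ge2$ agents on a connected undirected graph $\mathcal G$ with vertex set $\mathcal V=\{1,\dots,N\}$. Agent $i$ has access to a function $f_i:\mathbb R^d\to\mathbb R$, which is its negative log-likelihood plus its share of the negative log-prior. The posterior is
$$\pi\propto e^{-f},\qquad f=\sum_{i=1}^N f_i .$$
Decentralized stochastic gradient Langevin dynamics (DE-SGLD) [GGHZ21] targets $\pi$ by combining local Langevin steps with averaging over neighbors. Gürbüzbalaban, Islam, Wang and Zhu [GIWZ24] added the dual correction of EXTRA [SLWY15, Jak19]. For $\mu$-strongly convex and $L$-smooth components, they give the bound $\tilde{\mathcal O}(L^2d/(\mu^3\varepsilon^2))$ on the number of iterations needed for
$$\frac1N\sum_{i=1}^N\mathcal W_2(\mathcal L(x_i),\pi)\le\varepsilon. \tag{1.1}$$
Later work treats time-varying networks [BGK+25] and constraints [IZ26].

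These methods drive the agents to consensus, so the $N$ outputs are essentially one draw from $\pi$. Bayesian inference requires many draws. We therefore replace (1.1) by the stronger requirement
$$N^{-1/2}\,\mathcal W_2\big(\mathcal L(x_1,\dots,x_N),\pi^{\otimes N}\big)\le\varepsilon. \tag{1.2}$$
Our contributions are the following.

First, we construct *exchange EXTRA SGLD*. Like the algorithm of [GIWZ24], it has two state vectors per agent and uses one gradient per agent per iteration. If the mixing matrix has spectral gap $\gamma$, it achieves (1.2) in
$$\tilde{\mathcal O}\left(\frac{Ld}{\gamma N\mu^2\varepsilon^2}+\frac{\sigma^2}{\mu^2\varepsilon^2}\right) \tag{1.3}$$
iterations, where $\sigma^2$ bounds the gradient noise (Theorem 4). In contrast, no tuning of generalized EXTRA SGLD achieves (1.2) at a nontrivial accuracy (Proposition 7).

Second, we show that in high dimension every algorithm needs $\Omega(\min\{N,Ld/(N\mu^2\varepsilon^2)\})$ gradients per agent, even with unlimited communication. The hard instance is Bayesian linear regression with Gaussian design. The noise term in (1.3) is also necessary (Theorem 5).

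Finally, we determine the effect of the network. At bounded condition number and moderate accuracy, the optimal number of broadcast rounds is the reciprocal of the vertex expansion of $\mathcal G$, up to logarithmic factors (Theorem 6). This holds for every graph, and already in dimension $\mathcal O(\log N)$. In particular, the acceleration from $\gamma^{-1}$ to $\gamma^{-1/2}$ available in decentralized optimization [SBB+17] is impossible for (1.2).

## 2. Preliminaries and Background

**Traveling chains.** Passing Langevin chains between workers is due to Ahn, Shahbaba and Welling [ASW14]. El Mekkaoui et al. [EMBK21] correct such chains for heterogeneous data, using likelihood surrogates collected by a server, and bound the error of ergodic averages. Control variates at the mode are studied in [BFFN19]. In our algorithm the EXTRA dual variable learns these control variates without a server. We know of no earlier convergence bound or lower bound for (1.2) on a network.

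**Langevin analysis.** We use the bias bound of [DMM19] for the unadjusted Langevin algorithm. Our coupling subtracts the solution of a Poisson equation from the error. This is Gordin's classical device, and Pedrotti and Whalley [PeW26] recently used it to obtain a $1/\varepsilon$ rate for one centralized sample.

**Lower bounds.** Query lower bounds for a single sample appear in [CDL+24] for exact gradients and in [CBL22, CCDR26, OW26] for stochastic gradients. They do not multiply by $N$ automatically, because a query can be reused for many samples. Conditioning a random matrix on adaptive queries, as we do below, is a standard technique [BHSW20, CDL+24].

**Notations.** The letters $c,C$ denote positive universal constants that may change between occurrences. An $N\times N$ matrix acts on $\mathbb R^{Nd}$ through its Kronecker product with $I_d$. Let $J=1_N1_N^T/N$, $F(x)=\sum_if_i(x_i)$, $\bar f=f/N$ and $x_*=\arg\min f$. Put
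$$\kappa=L/\mu,\qquad r=\sqrt{d/(N\mu)},\qquad \delta=\varepsilon/r .$$
Since $\int\|x-x_*\|^2d\pi\le r^2$, returning the mode already achieves accuracy $r$. Sampling is therefore only needed when $\delta<1$. For nonempty $S\subseteq\mathcal V$, define
$$\mathcal E_S(x)=|S|^{-1/2}\,\mathcal W_2\big(\mathcal L((x_i)_{i\in S}),\pi^{\otimes |S|}\big),\qquad \mathcal E=\mathcal E_{\mathcal V},\qquad \mathcal E_{\max}=\max_S\mathcal E_S .$$
Thus (1.2) reads $\mathcal E\le\varepsilon$, and it implies (1.1). Let $\partial S$ be the set of agents outside $S$ with a neighbor in $S$. The *vertex expansion* of $\mathcal G$ is
$$\psi=\min_{1\le|S|\le N/2}\frac{|\partial S|}{|S|}\in[2/N,2].$$

## 3. Exchange EXTRA Langevin Algorithms

Write $g^{(k)}=\nabla F(x^{(k)})+\xi^{(k)}$ for the stacked stochastic gradients, and $\mathcal F_k$ for the history before they are drawn.

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex and $L$-smooth.

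**Assumption 2.** $\mathbb E[\xi^{(k)}\mid\mathcal F_k]=0$ and $\mathbb E\|\xi_i^{(k)}\|^2\le\sigma^2$ for all $i,k$.

**Assumption 3.** The matrix $W$ is symmetric and doubly stochastic, its off-diagonal entries vanish outside the edges of $\mathcal G$, and $\gamma:=1-\|W-J\|>0$.

Let $w^{(k)}$ be independent standard Gaussian vectors in $\mathbb R^{Nd}$. Generalized EXTRA SGLD, with parameters $\eta,h,B$ and $\widetilde W=hI+(1-h)W$, is
$$\begin{aligned}x^{(k+1)}&=\widetilde Wx^{(k)}-\eta(g^{(k)}+v^{(k)})+\sqrt{2\eta}\,w^{(k+1)},\\ v^{(k+1)}&=v^{(k)}-h(I-W)\big(v^{(k)}+g^{(k)}-Bx^{(k)}-\sqrt{2/\eta}\,w^{(k+1)}\big).\end{aligned}\tag{3.1}$$
We define **exchange EXTRA SGLD** by $v^{(0)}=0$ and
$$\begin{aligned}x^{(k+1)}&=P_k\Big(x^{(k)}-\eta(g^{(k)}+v^{(k)})+\sqrt{2\eta/N}\,w^{(k+1)}\Big),\\ v^{(k+1)}&=v^{(k)}-h(I-W)\big(v^{(k)}+g^{(k)}\big).\end{aligned}\tag{3.2}$$
Here $P_k$ is a random permutation matrix with $\mathbb EP_k=W$. The variables $P_k$ and $w^{(k+1)}$ are independent of each other and of $(\mathcal F_k,\xi^{(k)})$. Such a $P_k$ exists by Birkhoff's theorem, and it moves iterates only along edges.

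No global coordination is needed to draw $P_k$, as the following version of the handshake in [BGPS06] shows. Take a matrix $W^0$ satisfying Assumption 3. Each agent becomes a caller with probability $1/2$, and a caller $i$ calls $j\ne i$ with probability $W^0_{ij}$. A non-caller $j$ whose only call is from $i$ swaps with $i$ with probability $\frac12\prod_{l\ne i,j}(1-W^0_{lj}/2)^{-1}\le1$. The pair $\{i,j\}$ then swaps with probability $W^0_{ij}/4$, so $W=(3I+W^0)/4$.

## 4. Convergence Analysis and Lower Bounds

**Theorem 4.** Under Assumptions 1–3, let $0<\eta\le\gamma/(200L)$ and $h=\eta\mu/\gamma$. Set
$$R_0^2=r^2+\frac1N\sum_{i=1}^N\left(\mathbb E\|x_i^{(0)}-x_*\|^2+\frac{\|\nabla f_i(x_*)\|^2}{\mu L}\right).$$
Then, for every $K\ge0$, the iterates (3.2) satisfy
$$\mathcal E(x^{(K)})^2\le C\left(1-\frac{\eta\mu}4\right)^KR_0^2+\frac{C\eta}{\mu}\left(\frac{Ld}{\gamma N}+\sigma^2\right).\tag{4.1}$$
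In particular, for $\varepsilon\le r$, a suitable stepsize gives $\mathcal E(x^{(K)})\le\varepsilon$ whenever
$$K\ge C\left(\frac{\kappa}{\gamma\delta^2}+\frac{\sigma^2}{\mu^2\varepsilon^2}\right)\log\frac{2R_0}{\varepsilon}.\tag{4.2}$$

Since $\kappa/\delta^2=Ld/(N\mu^2\varepsilon^2)$, this is (1.3). The heterogeneity $\nabla f_i(x_*)$ enters only the transient term.

In the next theorem, an algorithm may use arbitrary randomness, computation and communication. Each agent may query its gradient oracle at $K$ adaptively chosen points.

**Theorem 5.** Let $\kappa\ge2$ and $\delta\le c$. Suppose that an algorithm achieves $\mathcal E\le\varepsilon$ on all instances satisfying Assumption 1 with $\nabla f_i(0)=0$ for every $i$. Consider either of the following cases.

(a) The gradients are exact, and $M=\min\{N,\kappa/\delta^2\}$.

(b) The guarantee holds for all oracles satisfying Assumption 2 with a given $\sigma\ge\mu r$, and $M=\sigma^2/(\mu^2\varepsilon^2)$.

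If $d\ge CN^2M^2$, then $K\ge cM$.

When $\sigma<\mu r$, the first term of (4.2) dominates the second. Hence, if $\gamma$ is bounded below, $\kappa/\delta^2\le N$ and the dimension is large, (4.2) is optimal up to its logarithm.

To measure communication we use the *broadcast model*. In each round, every agent sends one string of $bd$ bits to all of its neighbors. This corresponds to one vector with $b$ bits per coordinate. The agents know $\mathcal G$, may share randomness, and may do unlimited local computation with their own $f_i$.

**Theorem 6.** Let $\mathcal G$ be any connected graph.

(a) Let $p\ge2$ be even, $d\ge CpN^{2/p}$, $\kappa\ge2$, $\delta\le cp^{-6}$ and $1\le|S|\le N/2$. A protocol that achieves $\mathcal E_S\le\varepsilon$ on all instances satisfying Assumption 1 with $\nabla f_i(0)=0$ needs at least
$$\frac{c}{p^5b}\cdot\frac{|S|}{|\partial S|}$$
rounds. In particular, $\mathcal E_{\max}\le\varepsilon$ requires $c/(p^5b\psi)$ rounds.

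(b) Let $\delta\le1$ and $H\ge2$. There is a protocol with $b\le C\log(N\kappa H/\delta)$ that achieves $\mathcal E_{\max}\le\varepsilon$ on all instances satisfying Assumption 1 with $\|\nabla f_i(0)\|\le H\mu r$. Its number of rounds is at most
$$C\,\frac{\log N}{\psi}\cdot\frac{\kappa}{\delta^2}\log\frac{\kappa H}{\delta}.$$

To compare the two parts, fix $\kappa$ and $H$ and take $b$ of order $\log N$.

- If $d\ge N^a$ for a fixed $a>0$, $\delta$ is a small constant depending on $a$, and $N$ is large, the optimal number of rounds lies between constant multiples of $1/(\psi\log N)$ and $(\log N)/\psi$.
- If only $d\ge C\log N$, take $p=2\lceil\log N\rceil$ and $\delta=cp^{-6}$. The optimum is then $1/\psi$ up to powers of $\log N$.

## 5. Comparison with Generalized EXTRA SGLD

The next proposition shows that (1.2) cannot be obtained by a sharper analysis of (3.1).

**Proposition 7.** Fix any $\eta,h,B,W,K$ and any initialization of (3.1) with $\sum_iv_i^{(0)}=0$, and use exact gradients. There is $a\in\mathbb R^d$ with $\|a\|=r$ such that, if $f_i(x)=\frac\mu2\|x-a\|^2$ for all $i$, then
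$$\mathcal E(x^{(K)})\ge(1-N^{-1/2})\,r .$$

On this instance, generalized EXTRA SGLD is essentially no closer to $\pi^{\otimes N}$ than $N$ copies of the mode are.

With full batches and the dependence on $\gamma$ suppressed, (1.3) is smaller than the bound $\tilde{\mathcal O}(L^2d/(\mu^3\varepsilon^2))$ of [GIWZ24] by the factor $N\kappa$. With mini-batches, (3.1) has one advantage: averaging divides its leading noise variance by $N$. Theorem 5(b) shows that no algorithm for (1.2) can keep this advantage.

## 6. Proof of the Main Results

The lemmas stated in this section are proved in the appendices.

### 6.1 Proof of Theorem 4

Translate so that $x_*=0$. Subtract $\langle\nabla f_i(0),\cdot\rangle$ from $f_i$ and add $\nabla f_i(0)$ to $v_i^{(k)}$. This changes neither $f$ nor the form of (3.2). We may therefore assume that $\nabla f_i(0)=0$, with $v^{(0)}$ now equal to the original stacked gradient at $x_*$. We still have $Jv^{(k)}=0$ for all $k$.

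#### 6.1.1 A reference process with independent coordinates

Let $Q$ be the Markov kernel of the step $y\mapsto y-\eta\nabla\bar f(y)+\sqrt{2\eta/N}\,w$ on $\mathbb R^d$. It is a $\mathcal W_2$-contraction, so it has an invariant law $\hat\pi$ with finite second moment. Draw $X^{(0)}\sim\hat\pi^{\otimes N}$ independently of everything else, include it in $\mathcal F_0$, and set
$$X^{(k+1)}=P_k\Big(X_i^{(k)}-\eta\nabla\bar f(X_i^{(k)})+\sqrt{2\eta/N}\,w_i^{(k+1)}\Big)_{i=1}^N .$$
Permutations preserve $\hat\pi^{\otimes N}$, so $X^{(k)}\sim\hat\pi^{\otimes N}$ for every $k$.

For a family $\theta=(\theta_i)_{i=1}^N$ of vector fields on $\mathbb R^d$, write
$$\theta(X)=(\theta_i(X_i))_i,\qquad\|\theta\|_{\hat\pi}^2=\sum_i\int\|\theta_i\|^2d\hat\pi,\qquad(\mathcal T\theta)_i=\sum_jW_{ij}Q\theta_j .$$
Let $u_i=\nabla f_i-\nabla\bar f$ and $\zeta=2Ld$.

**Lemma 8.** We have
$$\mathcal W_2^2(\hat\pi,\pi)\le\frac{2\eta Ld}{N\mu},\qquad\int\|y\|^2d\hat\pi\le2r^2,\qquad\sum_i\int\|\nabla f_i\|^2d\hat\pi\le\zeta .$$
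Moreover, the equation $\theta-\mathcal T\theta=u$ has a solution with $\|\theta\|_{\hat\pi}^2\le\zeta/\gamma^2$ and $\|\theta\|_{\hat\pi}^2-\|\mathcal T\theta\|_{\hat\pi}^2\le2\zeta/\gamma$.

#### 6.1.2 $L^2$ distance between $x^{(k)}$ and $X^{(k)}$

The terms $u$ and $v$ in the drift are not small, but they average to zero as an iterate travels through the network. We remove them by a change of variables. Let $\Gamma=I-W$, with pseudoinverse $\Gamma^+$, and let $T=(I+hW)^{-1}(I-J)$. Define
$$s^{(k)}=\Gamma^+Tv^{(k)},\qquad z^{(k)}=x^{(k)}-X^{(k)}-\eta\big(\theta(X^{(k)})+s^{(k)}\big),$$
and
$$\mathsf Z_k=\mathbb E\|z^{(k)}\|^2,\qquad\mathsf S_k=\mathbb E\|s^{(k)}\|^2,\qquad\mathsf R_k=\mathbb E\langle s^{(k)},\Gamma s^{(k)}\rangle,$$
$$\mathsf D_k=\mathbb E\|\nabla F(x^{(k)})-\nabla F(X^{(k)})\|^2,\qquad\mathsf F_k=\mathbb E\|\nabla F(x^{(k)})\|^2 .$$
Then $\mathsf R_k\ge\gamma\mathsf S_k$ and $\mathsf F_k\le2\mathsf D_k+2\zeta$.

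**Lemma 9.** For every $k\ge0$,
$$\mathsf Z_{k+1}\le\Big(1-\frac{\eta\mu}4\Big)\mathsf Z_k-\frac{\eta}{2L}\mathsf D_k+\eta^2\Big(9\mathsf R_k+\frac{9\zeta+\mathsf F_k}{\gamma}+5N\sigma^2\Big),$$
$$\mathsf S_{k+1}\le\mathsf S_k-h\mathsf R_k+\frac{2h}\gamma\mathsf F_k+2h^2N\sigma^2 .$$
These bounds remain true if the noise in the first line of (3.2) is replaced by any other noise satisfying Assumption 2.

#### 6.1.3 Completing the proof

Let $\Psi_k=\mathsf Z_k+18\eta^2\mathsf S_k/h$, and combine the two inequalities with these weights. The coefficient of $\mathsf D_k$ is at most $74\eta^2/\gamma-\eta/(2L)\le0$. The terms in $\mathsf R_k$ sum to
$$-9\eta^2\mathsf R_k\le-\frac{\eta\mu}2\cdot\frac{18\eta^2\mathsf S_k}h .$$
Therefore
$$\Psi_{k+1}\le(1-\eta\mu/4)\Psi_k+\eta^2\big(83\zeta/\gamma+6N\sigma^2\big).$$
We have $\mathsf S_0\le2\|v^{(0)}\|^2/\gamma^2$ and $\eta^2/(h\gamma^2)\le1/(200\mu L)$, so Lemma 8 gives $\Psi_0\le CNR_0^2$. It follows that
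$$\frac1N\mathbb E\|x^{(K)}-X^{(K)}\|^2\le\frac{3\Psi_K+3\eta^2\zeta/\gamma^2}{N}\le C\Big(1-\frac{\eta\mu}4\Big)^KR_0^2+\frac{C\eta}\mu\Big(\frac{Ld}{\gamma N}+\sigma^2\Big).\tag{6.1}$$
Since $\mathcal E(X^{(K)})\le\mathcal W_2(\hat\pi,\pi)$, this proves (4.1). For (4.2), take $\eta=c\min\{\gamma\delta^2/L,\ \mu\varepsilon^2/\sigma^2\}$. ∎

### 6.2 Proof of Theorem 5

Take integers with $q\le d\le mq$, and put $\lambda=d/q$ and $y=\lambda/m$. Let $\Xi_1,\dots,\Xi_m$ be independent $d\times q$ standard Gaussian matrices. For a fixed $\alpha\in(0,1]$, define
$$A_j=\frac{\Xi_j\Xi_j^T}q,\qquad\bar A=\frac1m\sum_jA_j,\qquad\Sigma=(I+\alpha\bar A)^{-1},$$
and let $\mathcal A$ be the event that $\max_j\|A_j\|\le9\lambda$ and $\|\bar A\|\le9$.

**Lemma 10.** There are $c_1\in(0,1)$ and $C_1>0$, depending only on $\alpha$, such that the following holds for $d\ge C_1N^2m^2$. No algorithm that computes at most $c_1Nm$ adaptively chosen products $A_ju$ can output $Y\in\mathbb R^{d\times N}$ with
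$$\mathcal W_2^2\big(\mathcal L(Y\mid\Xi),\mathcal N(0,\Sigma)^{\otimes N}\big)\le c_1^2\,yNd\qquad\text{for all }\Xi\in\mathcal A .$$

Let $\alpha$ be a small universal constant, let $c_2=c_1^2/8$, and assume $\delta^2\le c_2/2$. Choose
$$\text{(a)}\quad\lambda_0=\min\{\kappa,N\},\quad m=\min\{N,\lfloor c_2\kappa/\delta^2\rfloor\};\qquad\text{(b)}\quad\lambda_0=\frac{\sigma^2}{\mu^2r^2},\quad m=\lfloor c_2\lambda_0/\delta^2\rfloor .$$
Set $q=\lceil d/\lambda_0\rceil$. In both cases,
$$\lambda_0/2\le\lambda\le\lambda_0\le m,\qquad cM\le m\le M,\qquad c_1\sqrt y\ge2\delta .$$
It suffices to build, for $\Xi\in\mathcal A$, an admissible instance on which a query costs at most one product, and on which $\mathcal E\le\varepsilon$ places the output within $2\delta\sqrt{Nd}$ of $\mathcal N(0,\Sigma)^{\otimes N}$. Lemma 10 then gives $NK>c_1Nm$.

**Case (a).** Rescale space so that $N\mu=1$ and $r=\sqrt d$. Form $m$ groups of $\lfloor N/m\rfloor$ agents. An agent in group $j$ receives
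$$f_i(x)=\frac{\|x\|^2}{2N}+\frac{\alpha\,x^TA_jx}{2m\lfloor N/m\rfloor},$$
and any remaining agent receives only the first term. For $\alpha\le1/36$, the Hessians lie between $I/N$ and $(1+18\alpha\lambda)I/N\preceq\kappa I/N$. The target is exactly $\mathcal N(0,\Sigma)$, and $\varepsilon=\delta\sqrt d$.

**Case (b).** Rescale so that $N\mu=2/3$ and $r^2=3d/2$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. The map $\phi(x)=\chi(\|x\|/\sqrt d)\,x$ satisfies $\|\phi\|\le3\sqrt d$, $\|D\phi\|\le C$ and $\|D^2\phi\|\le C/\sqrt d$. Give every agent
$$f_i(x)=\frac{\|x\|^2+\alpha\,\phi(x)^T\bar A\phi(x)}{2N}.$$
Then $\|N\nabla^2f_i-I\|\le C\alpha\le1/3$, so Assumption 1 holds.

The oracle draws $j$ uniformly and returns the gradient of this expression with $A_j$ in place of $\bar A$. It is unbiased. Since $\frac1m\sum_jA_j^2\preceq81\lambda I$, its variance is at most $C\alpha^2\lambda d/N^2\le\lambda_0\mu^2r^2=\sigma^2$.

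The scores of $\pi$ and $\mathcal N(0,\Sigma)$ agree when $\|x\|\le2\sqrt d$, and differ by at most $C\|x\|$ elsewhere. The measure $\pi$ is $\frac23$-strongly log-concave. By the Talagrand and log-Sobolev inequalities, $\mathcal W_2(\mathcal N(0,\Sigma),\pi)$ is at most $3/2$ times the $L^2(\mathcal N(0,\Sigma))$ norm of the score difference. As $\Sigma\preceq I$, this is at most $C$. Finally, $\varepsilon+C\le2\delta\sqrt d$, because $M\ge\delta^{-2}$ and $d$ is at least a large multiple of $M^2$. ∎

### 6.3 Proof of Theorem 6

#### 6.3.1 The lower bound

We use a family of targets for which $n$ approximate samples carry an amount of information proportional to $n$.

**Lemma 11.** Let $p\ge2$ be even, $d\ge CpN^{2/p}$ and $\delta\le cp^{-6}$. There is a random smooth function $V_\Theta$ on $\mathbb R^d$, indexed by a random parameter $\Theta$, that vanishes near $0$, satisfies $\|\nabla^2V_\Theta\|\le1/6$, and has the following property. Let $\pi_\Theta\propto\exp(-\|x\|^2/2+V_\Theta(x))$ and $n\le N$. If a random vector $Y\in\mathbb R^{nd}$ satisfies
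$$\mathcal W_2^2\big(\mathcal L(Y\mid\Theta),\pi_\Theta^{\otimes n}\big)\le\tfrac32\delta^2nd\quad\text{almost surely},$$
then the mutual information satisfies $I(\Theta;Y)\ge cp^{-5}nd$.

Rescale so that $N\mu=2/3$, and let $n=|S|$. Give the agents in $S$ the function $\|x\|^2/(2N)$, and give the others $\|x\|^2/(2N)-V_\Theta(x)/(N-n)$. All Hessians lie between $\mu I$ and $2\mu I$, and the target is $\pi_\Theta$.

The output $Y$ of the agents in $S$ is a function of the random seeds, which are independent of $\Theta$, and of the strings broadcast by $\partial S$. After $K$ rounds we therefore have $I(\Theta;Y)\le Kbd|\partial S|\log2$. Lemma 11 proves (a).

#### 6.3.2 The upper bound

**Lemma 12.** For every permutation $\omega$ of $\mathcal V$, one message can be delivered from each $i$ to $\omega(i)$ in $C\psi^{-1}\log N$ rounds, with each agent broadcasting at most one message per round. In particular, the diameter of $\mathcal G$ is at most $C\psi^{-1}\log N$.

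We simulate (3.2) on the complete graph, starting from $x^{(0)}=0$, with $P_k$ a uniformly random cyclic shift of $\mathcal V$. Then $W=J$, $\gamma=1$ and $R_0^2\le6\kappa H^2r^2$. Because $Jv^{(k)}=0$, the dual update needs only the sum $\sum_ig_i^{(k)}$, which is collected and returned along a breadth-first tree. By Lemma 12, one iteration costs $C\psi^{-1}\log N$ rounds.

Let $\rho=\mu r/\sqrt d$. Round each gradient to $\rho\mathbb Z^d$, and each iterate to $\eta\rho\mathbb Z^d$ before it is permuted, using unbiased random rounding in each coordinate. The resulting noises satisfy Assumption 2 with $\sigma=\mu r$. By the last sentence of Lemma 9, Theorem 4 applies. With $\eta=c\delta^2/L$, it gives $\mathcal E\le\varepsilon/2$ after $C\kappa\delta^{-2}\log(\kappa H/\delta)$ iterations.

Now perform one more random shift. Applying it to both sides of an optimal coupling makes the mean squared error the same at every agent. Hence $\mathcal E_{\max}\le\varepsilon/2$.

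It remains to bound the message length. Put $\ell=\log(N\kappa H/\delta)$. Project each final output onto the ball of radius $R_1=CH^2r/\delta$ about $0$. Since $\int\|x\|^4d\pi\le C(Hr)^4$, this projection moves $\pi$ by at most $\varepsilon/4$ in $\mathcal W_2$. It is nonexpansive, so the error is now at most $3\varepsilon/4$.

At most $e^{C\ell}$ distinct vectors are transmitted. By (6.1), each has second moment at most $de^{C\ell}$ in units of its lattice. By Markov's inequality, with probability at least $1-(\varepsilon/(8R_1))^2$ all of them have norm at most $\sqrt d\,e^{C'\ell}$, for a universal $C'$. That ball contains $e^{\mathcal O(d\ell)}$ lattice points. Replacing any vector outside it by zero gives $b=\mathcal O(\ell)$, and adds at most $2R_1\cdot\varepsilon/(8R_1)=\varepsilon/4$ to the error. ∎

### 6.4 Proof of Proposition 7

Let $t=1-\eta\mu$. Since $\sum_iv_i^{(k)}=0$ for all $k$, averaging (3.1) over the agents gives
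$$\mathbb E\|\bar x^{(K)}-a\|^2=t^{2K}\,\mathbb E\|\bar x^{(0)}-a\|^2+\frac{2\eta d}N\sum_{k<K}t^{2k}.$$
Because $2\eta\mu\ge1-t^2$, the last term is at least $r^2(1-t^{2K})$. Of two opposite vectors $a$ of norm $r$, one has $\mathbb E\|\bar x^{(0)}-a\|^2\ge r^2$. For that choice, $\mathbb E\|\bar x^{(K)}-a\|^2\ge r^2$.

If $X\sim\pi^{\otimes N}$, then $\mathbb E\|\bar X-a\|^2=r^2/N$. In any coupling,
$$N^{-1/2}\|x^{(K)}-X\|_{L^2}\ge\|\bar x^{(K)}-\bar X\|_{L^2}\ge r-r/\sqrt N.\qquad∎$$

## 7. Examples of Networks

One centralized Langevin step for a single shared sample can be simulated in a number of rounds proportional to the diameter. The table compares this with the cost $1/\psi$ of independent samples, up to constants. It includes the three connected topologies tested in [GIWZ24].

| Network | Diameter | $1/\psi$ |
|---|---|---|
| Fully connected | $1$ | $1$ |
| Bounded-degree expander | $\log N$ | $1$ |
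| Square grid | $\sqrt N$ | $\sqrt N$ |
| Circular | $N$ | $N$ |
| Star | $2$ | $N$ |

On the star, edge weights $1/N$ give $\gamma=1/N$. If $S$ consists of $\lfloor N/2\rfloor$ leaves, then $\mathcal E_S\le\sqrt3\,\mathcal E$. For fixed $p$, Theorem 6(a) therefore shows that (1.2) requires $\Omega(1/(b\gamma))$ rounds. So no protocol with logarithmic $b$ can improve the exponent of $\gamma$ in (1.3) on all networks.

## 8. Conclusion

The guarantee of generalized EXTRA SGLD can be strengthened from one shared sample to $N$ independent samples at the same cost per iteration, provided that averaging is replaced by exchange. In the regimes of Theorems 5 and 6, no algorithm improves the resulting dependence on accuracy, condition number, gradient noise or network by more than logarithmic factors.

Our lower bounds treat gradients and communication separately, so they do not show that the network factor must multiply $\kappa/\delta^2$. The optimal gradient complexity in low dimension, or when $\kappa/\delta^2>N$, is also left open.

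## Appendix A. Proofs of the Key Technical Results

### A.1 Proof of Lemma 9

We drop the index $k$ and mark time $k+1$ by a superscript $+$. Since $h\le1/200$, we have $\|T\|^2\le2$. The definition of $s$ and the dual update give
$$v=s-W(I-h\Gamma)s,\qquad s^+=(I-h\Gamma)s-hTg .\tag{A.1}$$
On an eigenspace of $\Gamma$ with eigenvalue $t\in[\gamma,2]$, convexity gives $\|(1-ht)s-ha\|^2\le(1-ht)\|s\|^2+h\|a\|^2/t$. Apply this with $a=T\nabla F(x)$ and add the variance $h^2\mathbb E\|T\xi\|^2$. This proves the second inequality of the lemma.

Let $e=x-X$ and $D=\nabla F(x)-\nabla F(X)$. The Gaussian increments cancel in $e^+$, so
$$P^{-1}z^+=e-\eta\big(D+u(X)+v\big)-\eta\Big[\xi+P^{-1}\theta(X^+)+P^{-1}(I-h\Gamma)s-hP^{-1}Tg\Big].$$
We have $\mathbb EP^{-1}=W$. By Lemma 8 and (A.1), the four terms in brackets have conditional means
$$0,\qquad(\mathcal T\theta)(X)=\theta(X)-u(X),\qquad s-v,\qquad-hWT\nabla F(x).$$
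Hence
$$\bar z:=\mathbb E[P^{-1}z^+\mid\mathcal F_k]=z-\eta D+\eta hWT\nabla F(x).$$
The expected conditional variances of the same four terms are at most
$$N\sigma^2,\qquad\|\theta\|_{\hat\pi}^2-\|\mathcal T\theta\|_{\hat\pi}^2\le2\zeta/\gamma,\qquad2\mathsf R,\qquad2h^2(\mathsf F+N\sigma^2).$$
For the third we used that $P$ is orthogonal, $I-W^2\preceq2\Gamma$ and $0\preceq I-h\Gamma\preceq I$. By Cauchy–Schwarz, whatever the correlations between the four terms,
$$\mathsf Z^+\le\mathbb E\|\bar z\|^2+4\eta^2\big[N\sigma^2+2\zeta/\gamma+2\mathsf R+2h^2(\mathsf F+N\sigma^2)\big].\tag{A.2}$$

Now put $a=\theta(X)+s$, so that $z=e-\eta a$. We use
$$2\langle e,D\rangle\ge\mu\|e\|^2+\frac{\|D\|^2}L,\qquad\|e\|^2\ge\frac{\|z\|^2}2-\eta^2\|a\|^2,\qquad2\eta^2\langle a,D\rangle\le\frac{\eta\|D\|^2}{4L}+4\eta^3L\|a\|^2 .$$
The first follows from strong convexity and cocoercivity. Together with $\eta L\le1/4$, these give
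$$\|z-\eta D\|^2\le\Big(1-\frac{\eta\mu}2\Big)\|z\|^2-\frac\eta{2L}\|D\|^2+5\eta^3L\|a\|^2 .$$
Apply Young's inequality with weight $\eta\mu/4$, and use $\mathbb E\|a\|^2\le2\zeta/\gamma^2+2\mathsf R/\gamma$. This yields
$$\mathbb E\|\bar z\|^2\le\Big(1-\frac{\eta\mu}4\Big)\mathsf Z-\frac\eta{2L}\mathsf D+\frac{12\eta^3L}\gamma\Big(\frac\zeta\gamma+\mathsf R\Big)+\frac{10\eta h^2}\mu\mathsf F .$$
Insert this in (A.2), and use $\eta L/\gamma\le1/200$ and $\eta h^2/\mu=h\eta^2/\gamma$. The first inequality of the lemma follows. Only the conditional mean and the second moment of the noise in the $x$-update were used, which proves the last assertion. ∎

### A.2 Proof of Lemma 10

Let $\Delta_j=A_j-I$ and $\bar\Delta=\bar A-I$. The idea is that, for true samples $X$ and typical $j$, the $N\times N$ matrix $X^T\Delta_jX$ is close to a negative multiple of the identity. For the output of an algorithm, each product with $A_j$ can affect only two directions of this matrix.

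Suppose that the algorithm exists. Couple $Y$ with a matrix $X$ whose columns, given $\Xi$, are independent $\mathcal N(0,\Sigma)$ vectors, using an optimal coupling on $\mathcal A$. Put $E=Y-X$. We write $o(1)$ for quantities that tend to zero as $C_1\to\infty$, uniformly in $N,m,q,d$. Below we discard at most ten events, each of probability at most $0.01$, and work on what remains.

**Step 1: the matrices.** The standard norm bound for Gaussian matrices gives $\mathbb P(\mathcal A^c)\le(m+1)e^{-d/2}$, and we discard $\mathcal A^c$.

Let $G_{jk}=\operatorname{tr}(\Delta_j\Delta_k)$. For a fixed symmetric matrix $U$, we have $\mathbb E[\operatorname{tr}(\Delta_jU)]^2=2\|U\|_F^2/q$. Hence $\mathbb EG=\lambda(d+1)I$, and $\mathbb EG_{jk}^2\le4\lambda^2$ for $j\ne k$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}G_{jj}\le16q^{-2}\,\mathbb E\|\Delta_j\Xi_j\|_F^2\le C\lambda^3 .$$
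As $\lambda\le m$, we get $\mathbb E\|G-\mathbb EG\|_F^2\le Cm^2\lambda^2$. Also $\mathbb E(\operatorname{tr}\Delta_j)^2=2\lambda$. By Markov's inequality we may assume
$$\tfrac12\lambda d\,I\preceq G\preceq2\lambda d\,I,\qquad\frac1m\sum_j(\operatorname{tr}\Delta_j)^2\le200\lambda=o(1)\,y^2d^2 .$$
In particular $yd/2\le\|\bar\Delta\|_F^2\le2yd$.

Let $\tau_j=\operatorname{tr}(\Delta_j\Sigma)$. The identity $(1+\alpha)\Sigma=I-\alpha\bar\Delta\Sigma$ gives
$$(1+\alpha)\tau_j=\operatorname{tr}\Delta_j-\alpha\operatorname{tr}(\Delta_j\bar\Delta\Sigma).$$
Since $I/10\preceq\Sigma\preceq I$, we have $\operatorname{tr}(\bar\Delta^2\Sigma)\ge yd/20$ and $\sum_j[\operatorname{tr}(\Delta_j\bar\Delta\Sigma)]^2\le\|G\|\,\|\bar\Delta\|_F^2\le4my^2d^2$. For large $C_1$ it follows that
$$\frac1m\sum_j\tau_j\le-\frac{\alpha yd}{50},\qquad\frac1m\sum_j\tau_j^2\le9y^2d^2 .\tag{A.3}$$

**Step 2: the true samples.** For any $d\times d$ matrix $U$ determined by $\Xi$,
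$$\mathbb E\big[\|X^TUX-\operatorname{tr}(U\Sigma)I_N\|_F^2\,\big|\,\Xi\big]\le2N^2\|U\|_F^2 .\tag{A.4}$$
Taking $U=\Delta_j$, we may assume that $R_j=X^T\Delta_jX-\tau_jI_N$ satisfies
$$\frac1m\sum_j\|R_j\|_F^2\le CN^2\lambda d=o(1)\,Ny^2d^2 .\tag{A.5}$$

Let $\mathcal H$ be the $mN\times mN$ matrix with blocks $X^T\Delta_j\Delta_kX$. Its conditional mean is $[\operatorname{tr}(\Delta_j\Delta_k\Sigma)]_{jk}\otimes I_N\preceq G\otimes I_N$. On $\mathcal A$ we have $\sum_j\Delta_j^2\preceq\sum_j(9\lambda A_j+I)\preceq82\lambda mI$. By (A.4), the expected squared Frobenius deviation of $\mathcal H$ from its conditional mean is at most
$$2N^2\operatorname{tr}\Big[\Big(\sum_j\Delta_j^2\Big)^2\Big]\le CN^2m^2\lambda^2d=o(1)\lambda^2d^2 .$$
Three more applications of Markov's inequality allow us to assume
$$\|\mathcal H\|\le3\lambda d,\qquad\|X\|_F^2\le100Nd,\qquad\|E\|_F^2\le100c_1^2yNd .\tag{A.6}$$

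**Step 3: the output.** Strengthen the oracle so that a query $(j,u)$ returns both $u'=\Xi_j^Tu$ and $u''=\Xi_ju'$. Let $n_j$ be the number of queries with index $j$. Let $\Pi_j$ and $\Pi_j'$ be the projections onto the orthogonal complements of the corresponding vectors $u$ and $u'$, respectively.

Condition on the transcript and on the algorithm's random seed; this fixes $Y$. Each observation is a linear function of $\Xi$ chosen using earlier observations. By induction on the observations, the unobserved parts $\Pi_j\Xi_j\Pi_j'$ are distributed as $\Pi_j\Xi_j'\Pi_j'$, where the $\Xi_j'$ are fresh independent Gaussian matrices.

Let $B_j$ be the orthogonal projection onto
$$\{a\in\mathbb R^N:\ Ya\perp u\text{ and }Ya\perp u''\text{ for every query }(j,u)\}.$$
Then $N-\operatorname{tr}B_j\le\min\{N,2n_j\}$, and $\Xi_j^TYB_j$ has the conditional law of $\Pi_j'\Xi_j'^TYB_j$. Define
$$\Phi(Z)=\frac1m\sum_j\operatorname{tr}(B_jZ^T\Delta_jZ),\qquad Z\in\mathbb R^{d\times N}.$$
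The $j$th summand of $\Phi(Y)$ is $q^{-1}\|\Xi_j^TYB_j\|_F^2-\|YB_j\|_F^2$. These summands are conditionally independent, with mean at least $-n_j\|Y\|_F^2/q$ and variance at most $2\|Y\|_F^4/q$. By Chebyshev's inequality and (A.6), we may assume
$$\Phi(Y)\ge-\Big(\frac Nq+\frac{15}{\sqrt{mq}}\Big)\|Y\|_F^2\ge-o(1)\,yNd .\tag{A.7}$$
Here we used $N/q=yNm/d$ and $(mq)^{-1/2}\le y\sqrt{m/d}$.

**Step 4: the contradiction.** We have $\frac1m\sum_j(N-\operatorname{tr}B_j)^2\le2c_1N^2$ and $\|B_j\|_F^2\le N$. By (A.3), (A.5) and Cauchy–Schwarz,
$$\Phi(X)=\frac1m\sum_j\big(\tau_j\operatorname{tr}B_j+\operatorname{tr}(B_jR_j)\big)\le\Big(-\frac\alpha{50}+3\sqrt{2c_1}+o(1)\Big)yNd .$$
Furthermore,
$$\Big\|\frac1m\sum_j\Delta_jXB_j\Big\|_F^2\le\frac{N\|\mathcal H\|}m\le3yNd,\qquad\Phi(E)\le\operatorname{tr}(E^T\bar AE)\le9\|E\|_F^2 .$$
Therefore
$$\Phi(Y)-\Phi(X)=2\Big\langle E,\frac1m\sum_j\Delta_jXB_j\Big\rangle+\Phi(E)\le(35c_1+900c_1^2)\,yNd .$$
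For small $c_1$ and large $C_1$, this gives $\Phi(Y)\le-\alpha yNd/100$, which contradicts (A.7). ∎

### A.3 Proof of Lemma 11

**Step 1: the potential.** We use a spherical $p$-spin Hamiltonian at high temperature. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. The map $\phi(x)=\chi(\|x\|/\sqrt d)\,x/\|x\|$ is odd, and it satisfies $\|\phi\|\le1$, $\|D\phi\|\le C/\sqrt d$ and $\|D^2\phi\|\le C/d$. For $\Theta\in(\mathbb R^d)^{\otimes p}$, put
$$V_\Theta(x)=\beta\sqrt d\,\langle\Theta,\phi(x)^{\otimes p}\rangle,\qquad[\Theta]=\sup_{\|u\|=1}|\langle\Theta,u^{\otimes p}\rangle|,\qquad\beta=c_0p^{-5/2}.$$

For now let $\Theta$ be standard Gaussian. Unit vectors satisfy $\|u^{\otimes p}-v^{\otimes p}\|^2\le p\|u-v\|^2$. The Sudakov–Fernique inequality and Gaussian concentration therefore give
$$\mathbb P\big([\Theta]>\sqrt{pd}+t\big)\le2e^{-t^2/2}.\tag{A.8}$$
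Let $\mathcal K=\{[\Theta]\le2\sqrt{pd}\}$, which is a symmetric convex set. By Banach's theorem on symmetric multilinear forms, $[\Theta]$ is the multilinear norm of the symmetrization of $\Theta$. For small $c_0$, we thus have on $\mathcal K$
$$\|\nabla^2V_\Theta\|\le C\beta p^2[\Theta]/\sqrt d\le1/6,\qquad|V_\Theta|\le d/10 .$$
The law of $\Theta$ in the lemma is the Gaussian law conditioned on $\mathcal K$.

**Step 2: one smoothed sample.** Given $\Theta$, let $X,X'$ be independent draws from $\pi_\Theta$. Let $\tilde X=X+sZ$, where $Z$ is an independent standard Gaussian and $s=c/p$. Write $\mathsf k(x,x')=\langle\phi(x),\phi(x')\rangle^p\in[0,1]$.

Fix $\Theta\in\mathcal K$. The law of $(X,Z)$ is symmetric, since $p$ is even, and it is $\frac56$-strongly log-concave. For $\|u\|\le1$, the function $\langle u,\phi(X+sZ)\rangle$ is odd and $C/\sqrt d$-Lipschitz. Concentration for strongly log-concave measures and the assumption on $d$ give
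$$\mathbb E\big[\langle u,\phi(\tilde X)\rangle^p\mid\Theta\big]\le(Cp/d)^{p/2}\le\frac1{10N}.\tag{A.9}$$
Also $\pi_\Theta(\|x\|\le\sqrt d/2)\le e^{d/5}\,\mathbb P(\|Z\|^2\le d/4)\le e^{-d/10}$. When $\|\phi(X)\|=1$, the inequality $t^p\ge1-p(1-t)$ gives $\mathsf k(X,\tilde X)\ge1-Cps\|Z\|/\sqrt d$. Hence $\mathbb E[\mathsf k(X,\tilde X)\mid\Theta]\ge0.9$.

Under the unconditioned Gaussian law, integration by parts in $\Theta$ yields
$$\mathbb E\langle\Theta,\phi(\tilde X)^{\otimes p}\rangle=\beta\sqrt d\;\mathbb E\big[\mathsf k(X,\tilde X)-\mathsf k(X',\tilde X)\big]\ge\beta\sqrt d\,\big(0.8\,\mathbb P(\mathcal K)-\mathbb P(\mathcal K^c)\big).$$
By (A.8), the contribution of $\mathcal K^c$ to the left side is at most $C\sqrt{pd}\,e^{-pd/2}\le\beta\sqrt d/10$. From now on, condition $\Theta$ on $\mathcal K$. Then
$$\mathbb E\langle\Theta,\phi(\tilde X)^{\otimes p}\rangle\ge\beta\sqrt d/2 .\tag{A.10}$$

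**Step 3: $n$ smoothed samples.** Let $\tilde{\mathbf X}=(\tilde X_1,\dots,\tilde X_n)$ consist of conditionally independent copies of $\tilde X$, and let $\Upsilon=\sum_i\phi(\tilde X_i)^{\otimes p}$. By (A.9), $\mathbb E\|\Upsilon\|^2\le n+n^2/(10N)\le2n$.

By Anderson's inequality, translating $\mathcal K$ does not increase its Gaussian measure. Hence $\mathbb Ee^{\langle\Theta,U\rangle}\le e^{\|U\|^2/2}$ for every fixed tensor $U$. The Donsker–Varadhan inequality and (A.10), with $t=\beta\sqrt d/4$, give
$$I(\Theta;\tilde{\mathbf X})\ge\mathbb E\Big[t\langle\Theta,\Upsilon\rangle-\frac{t^2}2\|\Upsilon\|^2\Big]\ge\frac{tn\beta\sqrt d}2-t^2n=\frac{\beta^2nd}{16}.$$

**Step 4: approximate samples.** We use Wasserstein continuity of the differential entropy $\mathsf h$, following the idea of [PoW16]. Let $U,U'\in\mathbb R^{nd}$ be square integrable and independent of a standard Gaussian $\mathbf Z$, with $\|U-U'\|_{L^2}\le w$.

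The density $\varrho$ of $U'+s\mathbf Z$ satisfies $-\nabla^2\log\varrho\preceq I/s^2$ and $\mathbb E\|\nabla\log\varrho(U'+s\mathbf Z)\|^2\le nd/s^2$. Gibbs' inequality and Taylor's formula give
$$\mathsf h(U+s\mathbf Z)\le-\mathbb E\log\varrho(U+s\mathbf Z)\le\mathsf h(U'+s\mathbf Z)+\frac{w\sqrt{nd}}s+\frac{w^2}{2s^2}.$$
For $w^2=\frac32\delta^2nd$ and $\delta\le s$, the two entropies therefore differ by at most $2\delta nd/s$.

Apply this to $Y$ and the unsmoothed samples, once conditionally on $\Theta$ and once unconditionally. The second application is valid by convexity of $\mathcal W_2^2$. We obtain
$$I(\Theta;Y)\ge I(\Theta;Y+s\mathbf Z)\ge\frac{\beta^2nd}{16}-\frac{4\delta nd}s\ge\frac{\beta^2nd}{32},$$
provided that $\delta\le\beta^2s/128=cp^{-6}$. ∎

## Appendix B. Proofs of Technical Lemmas

### B.1 Proof of Lemma 8

Consider the unadjusted Langevin algorithm for an $m_0$-strongly convex, $L_0$-smooth potential, with stepsize $t\le1/L_0$. By [DMM19, Theorem 9], its invariant law is within squared $\mathcal W_2$ distance $2L_0dt/m_0$ of the target. Taking $(m_0,L_0,t)=(N\mu,NL,\eta/N)$ proves the first bound.

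Let $X\sim\hat\pi$. Stationarity of the second moment gives
$$2\,\mathbb E\langle X,\nabla\bar f(X)\rangle=\eta\,\mathbb E\|\nabla\bar f(X)\|^2+2d/N .$$
Since $\|\nabla\bar f(y)\|^2\le L\langle y,\nabla\bar f(y)\rangle$ and $\eta L\le1$, we get $\mathbb E\langle X,\nabla\bar f(X)\rangle\le2d/N$. Strong convexity gives the second bound. Summing $\|\nabla f_i(y)\|^2\le L\langle y,\nabla f_i(y)\rangle$ over $i$ gives the third, and hence $\|u\|_{\hat\pi}^2\le\zeta$.

The kernel $Q$ is a contraction of $L^2(\hat\pi)$. Thus $\mathcal T$ has norm at most $1-\gamma$ on families that sum to zero, and $u$ is such a family. The series $\theta=\sum_{k\ge0}\mathcal T^ku$ solves the equation, with $\|\theta\|_{\hat\pi}\le\|u\|_{\hat\pi}/\gamma$. Finally,
$$\|\theta\|_{\hat\pi}^2-\|\theta-u\|_{\hat\pi}^2\le2\|\theta\|_{\hat\pi}\|u\|_{\hat\pi}\le2\zeta/\gamma.\qquad∎$$

### B.2 Proof of Lemma 12

This is a vertex version of the routing argument of Leighton and Rao [LR99], which we include for completeness. Put $\tau=\psi^{-1}\log N\ge\frac12\log N$.

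**Step 1: reaching a large set.** Let $|U|\ge N/2$, and choose $t_0=\mathcal O(\tau)$ with $(1+\psi)^{t_0}>N$. Consider the directed graph on $\mathcal V\times\{0,\dots,t_0\}$ with an arc $(i,t)\to(j,t+1)$ whenever $j=i$ or $j$ is a neighbor of $i$. We claim that it has $|U^c|$ vertex-disjoint paths from $U^c\times\{0\}$ to $U\times\{0,\dots,t_0\}$.

Otherwise, Menger's theorem gives a separator $Z$ with $|Z|<|U^c|$. Let $Z_t$ be its part at level $t$, and let $S_t$ be the set reachable at level $t$ while avoiding $Z$. Then $S_t\subseteq U^c$, so $|S_{t+1}|\ge(1+\psi)|S_t|-|Z_{t+1}|$. This gives $|S_{t_0}|\ge(1+\psi)^{t_0}(|U^c|-|Z|)>N$, a contradiction.

Projecting to $\mathcal G$, every vertex has a path to $U$ of length at most $t_0$, and each vertex lies on at most $t_0+2$ of these paths.

**Step 2: a large set of small weighted diameter.** Give the vertices integer weights $a_i\ge1$ with total at most $3N$. The weight of a path is the sum of its vertex weights. Choose a center, and let $D(i)$ be the least weight of a path from the center to $i$. For integers $t\ge0$, define
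$$U_t=\{i:D(i)\le t\},\qquad Z_t=\{i:D(i)-a_i\le t<D(i)\},\qquad m_t=\sum_i\min\{a_i,(t-D(i)+a_i)_+\}.$$
Then $\partial U_t\subseteq Z_t$, $m_1=1$ and $m_{t+1}-m_t=|Z_t|$. Also, $m_t$ is at most the weight of $U_t\cup Z_t$. Since $m_t\le3N$, some $t$ with $1\le t\le C\tau$ has $|Z_t|\le\psi m_t/50$.

Call this $U_t$ a piece. Delete $U_t\cup Z_t$, which contains the center, and repeat in the remaining graph. In total, the deleted sets $Z_t$ contain at most $3\psi N/50\le0.12N$ vertices, and they contain the boundary of every piece.

If all pieces had size at most $N/2$, some union $S$ of pieces would satisfy $N/4\le|S|\le N/2$. Then $|\partial S|\le3\psi N/50<\psi|S|$, which is impossible. So some piece $U$ has more than $N/2$ vertices. Any two of its vertices are joined by a path of weight, and hence length, $\mathcal O(\tau)$.

**Step 3: routing.** Given a probability vector $(w_i)$ on $\mathcal V$, apply Step 2 with $a_i=1+\lceil Nw_i\rceil$. Join each $i$ to $\omega(i)$ through $U$, using the paths of Step 1 at both ends, and erase loops. These $N$ paths have length $\mathcal O(\tau)$ and total weight $\mathcal O(N\tau)$. Thus the $w$-average of the number of paths through a vertex is $\mathcal O(\tau)$.

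By the minimax theorem, there is a distribution on systems of paths of length $\mathcal O(\tau)$ under which every vertex has expected load $\mathcal O(\tau)$. Draw the $N$ paths independently from their marginals. Chernoff's bound and $\tau\ge\frac12\log N$ show that some outcome has load $\mathcal O(\tau)$ at every vertex.

The theorem of [LMR94] states that packets following edge-simple paths can be scheduled in $\mathcal O(\text{congestion}+\text{maximum length})$ steps, with at most one packet crossing each edge per step. Apply it after splitting each vertex into an entry and an exit joined by one arc. Each agent broadcasts a packet when that packet crosses its arc, which gives the required schedule. ∎
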